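# Limits of the Local Markov Property for Linear Models with Non-Normal Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

In an acyclic directed mixed graph with no mixed directed cycle, one conditional independence relation per vertex implies the global Markov property, provided that the distribution satisfies the composition axiom. Normal distributions satisfy the axiom. This paper studies how far normality can be relaxed in recursive linear models with independent errors. We construct such models that violate composition although every error density is analytic, strongly log-concave and arbitrarily close to the standard normal. For these errors, with no bound on the number of latent variables, some $n$-vertex graphs without mixed directed cycles need exactly $2^{n/2-1}-2$ relations, as many as for arbitrary distributions. With no latent variables, some need at least $n^{(1-o(1))\log_2 n}$. In the other direction, suppose that each error has a density and, apart from an independent normal summand, has tails lighter than those of every normal distribution. Then the model has exactly the conditional independence relations of a normal model, and the linear bound holds.

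## 1 Introduction

A graphical model can be tested by checking the conditional independence relations that it entails. For an acyclic directed mixed graph (ADMG), these relations are given by m-separation and form the global Markov property. There are usually too many to check, so one looks for a short list that implies the rest.

For arbitrary distributions, such a list is provided by the ordered local Markov property [Richardson, 2003] and its refinements [Hu and Evans, 2022, Jeong *et al.*, 2025]. These lists can be exponentially long. Much shorter lists exist under the composition axiom. One relation per vertex is enough for bi-directed graphs [Kauermann, 1996], and more generally for ADMGs with no mixed directed cycle [Kang and Tian, 2005, 2009]. When the intersection axiom is also assumed, one relation per non-adjacent pair is enough for maximal ancestral graphs [Sadeghi and Lauritzen, 2014].

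Kang and Tian apply their result to linear structural equation models (SEMs), and they justify composition by assuming normal errors. Linear SEMs with independent non-normal errors are also widely used, with and without latent variables [Shimizu *et al.*, 2006, Hoyer *et al.*, 2008]. There is some reason to expect that linearity alone gives composition. By the Darmois–Skitovich theorem [Darmois, 1953, Skitovich, 1953], two linear forms in independent variables can be independent only if every variable that they share is normal. It follows that composition holds in all these models when the conditioning set is empty. The known sufficient conditions for the full axiom, such as normality and multivariate total positivity [Fallat *et al.*, 2017], are surveyed in [Boege, 2025]. We are not aware of a published result that decides the matter for linear SEMs with smooth non-normal errors.

In this paper, we show that the linear bound of Kang and Tian does not survive arbitrarily small smooth perturbations of normal errors, and that no other short list can replace theirs. Our lower bounds apply to every list of m-separation relations and to every valid method of inference from the list. We also show that the linear bound does extend to a large class of non-normal errors. The table gives worst-case numbers of relations over $n$-vertex ADMGs with no mixed directed cycle, when the data come from a recursive linear SEM with independent errors.

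| Errors | Latent variables | Relations needed |
|---|---|---|
| normal | any number | at most $n$ [Kang and Tian, 2005] |
| with a density, and light-tailed apart from a normal summand | any number | at most $n$ (Theorem 6) |
| analytic, arbitrarily close to normal | any number | at least $2^{n/2-1}-2$, for even $n$ (Theorem 3) |
| analytic, arbitrarily close to normal | none | at least $n^{(1-o(1))\log_2 n}$ (Theorem 4) |
| finitely many values | none | at least $2^{(n-3)/2}-2$, for odd $n$ (Theorem 5) |

The last three rows show that the second cannot be extended to all errors with sub-Gaussian tails, or to bounded errors without a density.

In Section 2, we fix notation and state the theorem of Kang and Tian. In Section 3, we construct nearly normal models that violate composition. In Section 4, we derive the lower bounds. In Section 5, we prove the result for light-tailed errors. In Section 6, we discuss the consequences for model testing, and in Section 7 we state what remains open.

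## 2 Background

### 2.1 Notation and Definitions

An ADMG $G$ has a vertex set $V$, directed edges ($\to$) and bi-directed edges ($\leftrightarrow$), and no directed cycle. We write $\mathrm{pa}_G(x)$ for the parents of $x$, $\mathrm{sp}_G(x)$ for the vertices joined to $x$ by a bi-directed edge, and $\mathrm{de}_G(A)$ for the descendants of a set $A$. Each vertex counts as its own ancestor and descendant. A *mixed directed cycle* is a cycle that has at least one directed edge and whose directed edges all point the same way around it.

An interior vertex of a path is a *collider* if both of its edges on the path have an arrowhead at it. A path is *m-connecting given $Z$* if each collider is an ancestor of a member of $Z$ and no other interior vertex is in $Z$. Disjoint sets $X$ and $Y$ are *m-separated given $Z$* if no such path joins them.

We write $I(X,Z,Y)$ when $X$ and $Y$ are conditionally independent given $Z$, and we omit braces around singletons. A distribution satisfies the *global Markov property* for $G$ if $I(X,Z,Y)$ holds for every m-separation. All distributions satisfy symmetry, decomposition, weak union and contraction [Pearl, 1988]. By these axioms, every relation is equivalent to a conjunction of *elementary* relations $I(x,Z,y)$ with single variables $x$ and $y$ [Studený, 2005]. The *composition axiom* is the further implication

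$$I(X,Z,Y)\ \&\ I(X,Z,W)\ \Longrightarrow\ I(X,Z,Y\cup W).$$

Throughout the paper, a *linear SEM* is a system

$$v_j=\sum_{i<j}c_{ji}v_i+\epsilon_j,\qquad j=1,\dots,m,$$

whose errors $\epsilon_j$ are mutually independent and non-constant. Some variables are *observed* and the others are *latent*. Correlated errors are represented by latent common causes. The observed vector is the image of $(\epsilon_1,\dots,\epsilon_m)$ under a matrix of full row rank.

Let $\varphi$ be the standard normal density. An error is *$\delta$-normal* if it has a positive real-analytic density $f$ such that the first and second derivatives of $\log(f/\varphi)$ are bounded in absolute value by $\delta$ on the whole line. For $\delta<1$, such a density is strongly log-concave. As $\delta\to0$, it converges to $\varphi$ in total variation.

### 2.2 Bases for the Global Markov Property

Let $\mathcal P$ be a class of distributions on the vertices of $G$. A *basis* for $G$ over $\mathcal P$ is a list of m-separation relations of $G$ such that every member of $\mathcal P$ satisfying the list satisfies the global Markov property. Let $b(G,\mathcal P)$ be the least length of a basis. We use four classes:

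- $\mathcal A$, all distributions;
- $\mathcal N_\delta$, the observed distributions of linear SEMs with $\delta$-normal errors;
- $\mathcal N^0_\delta$, the distributions of such SEMs with no latent variables;
- $\mathcal F^0$, the distributions of linear SEMs with finitely-valued errors and no latent variables.

The graph $G$ is the hypothesis under test. The SEM that generates the data may have any coefficients and any causal order.

**Theorem 1** *[Kang and Tian, 2005] Suppose that $G$ has no mixed directed cycle. Over the class of distributions satisfying composition, the following $|V|$ relations form a basis for $G$:*

$$I\big(x,\ \mathrm{pa}_G(x),\ V\setminus(\mathrm{pa}_G(x)\cup\mathrm{de}_G(\{x\}\cup\mathrm{sp}_G(x)))\big),\qquad x\in V.\tag{1}$$

## 3 Nearly Normal Errors That Violate the Composition Axiom

In this section, we construct $k$ variables that jointly carry information about a hidden bit, although, given one further variable, no $k-1$ of them do. We combine two classical devices. One is the sinusoidal perturbation of the normal density, which goes back to Stieltjes's work on the moment problem (see [Heyde, 1963]). The other is the use of parity, as in Bernstein's example of pairwise independence.

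Fix an integer $k\ge1$ and numbers $h>0$ and $0<\gamma<1$. Put

$$\sigma^2=2^k+3,\qquad \rho=h/\sigma^2,\qquad \lambda=\pi/\rho.$$

For $\omega\in\{-1,1\}^k$, let $\chi(\omega)=\prod_i\omega_i$, and let $g_\omega$ have density

$$\varphi(t)\,\big(1+\gamma\chi(\omega)\sin\lambda t\big).\tag{2}$$

**Lemma 1** *Let $\beta$ be uniform on $\{0,1\}$, let $N$ be normal with mean $0$ and variance $3$, and let $\epsilon_1,\dots,\epsilon_k$ be standard normal. Assume that these variables and the $g_\omega$ are mutually independent. Define $Y=\{y_1,\dots,y_k\}$ and $z$ by*

$$y_i=\sum_\omega\omega_ig_\omega+\epsilon_i,\qquad z=h\beta+\sum_\omega g_\omega+N.\tag{3}$$

*Then $I(\beta,z,Y')$ holds for every proper subset $Y'$ of $Y$, and $I(\beta,z,Y)$ fails.*

**Proof:** Put $\eta=\gamma e^{-\lambda^2/2}$, so that $0<\eta<1$. From (2),

$$E\,e^{tg_\omega}=e^{t^2/2}\big(1+\eta\chi(\omega)\sin\lambda t\big).$$

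For $\theta\in\mathbb R^k$, we have $\sum_\omega(t+\omega\cdot\theta)^2=2^k(t^2+|\theta|^2)$. Hence, for $b\in\{0,1\}$,

$$M_b(\theta,t)\equiv E[e^{\theta\cdot y+tz}\mid\beta=b]=\exp\Big(bht+\frac{(2^k+1)|\theta|^2+\sigma^2t^2}{2}\Big)F(\theta,t),$$

where

$$F(\theta,t)=\prod_\omega\big(1+\eta\chi(\omega)\sin\lambda(t+\omega\cdot\theta)\big)>0.$$

Let $K(z)=\exp(\rho z-\sigma^2\rho^2/2)$. Since $\sigma^2\rho=h$,

$$E[K(z)e^{\theta\cdot y+tz}\mid\beta=0]=e^{-\sigma^2\rho^2/2}M_0(\theta,t+\rho)=M_1(\theta,t)\,\frac{F(\theta,t+\rho)}{F(\theta,t)}.\tag{4}$$

Replacing $t$ by $t+\rho$ changes the sign of every sine in $F$.

Suppose that $\theta_i=0$. Pair each $\omega$ with the vector obtained by changing the sign of $\omega_i$. The two factors of $F$ in a pair have product $1-\eta^2\sin^2\lambda(t+\omega\cdot\theta)$, so the ratio in (4) equals $1$. By uniqueness of Laplace transforms, the law of $(Y\setminus\{y_i\},z)$ given $\beta=1$ has density $K(z)$ with respect to its law given $\beta=0$. Therefore

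$$P(\beta=1\mid Y\setminus\{y_i\},z)=\frac{K(z)}{1+K(z)}.$$

This depends only on $z$, which proves the first claim.

If $I(\beta,z,Y)$ held, then $P(\beta=1\mid Y,z)$ would also equal $K(z)/(1+K(z))$, and the ratio in (4) would be $1$ everywhere. Take $\theta_i=\rho/2$ for all $i$, and $t=(1-k)\rho/2$. If $\omega$ has $d$ negative entries, then $\lambda(t+\omega\cdot\theta)=\pi/2-d\pi$, whose sine is $\chi(\omega)$. The ratio is then $\big((1-\eta)/(1+\eta)\big)^{2^k}\ne1$. ∎

The bit $\beta$ is not a smooth variable, so we place it inside one. Let

$$\ell_0=h\beta+N_0,\tag{5}$$

with $N_0$ an independent standard normal variable. The density $f$ of $\ell_0$ satisfies $f(t)/\varphi(t)=(1+e^{ht-h^2/2})/2$. The first two derivatives of the logarithm of this ratio are bounded by $h$ and $h^2/4$. For the density (2), the corresponding bounds are $\gamma\lambda/(1-\gamma)$ and $2\gamma\lambda^2/(1-\gamma)^2$. Given $\delta>0$, we take $h=\min(\delta,1)$ and then take $\gamma$ small enough. With this choice, $\ell_0$ and all the $g_\omega$ are $\delta$-normal.

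**Theorem 2** *For every $\delta>0$ and $k\ge2$, there is a linear SEM with $\delta$-normal errors and observed variables $x,z,y_1,\dots,y_k$ in which $I(x,z,Y')$ holds for every proper subset $Y'$ of $Y=\{y_1,\dots,y_k\}$, but $I(x,z,Y)$ fails. In particular, composition fails.*

**Proof:** The latent variables are $\ell_0$, a standard normal variable $\ell_1$, and the $g_\omega$. None of them has parents. Define the $y_i$ by (3), and let

$$x=\ell_0-\ell_1+\epsilon_x,\qquad z=\ell_0+\ell_1+\sum_\omega g_\omega+\epsilon_z,$$

where $\epsilon_x$ and $\epsilon_z$ are standard normal errors. Then $z$ has the form (3) with $N=N_0+\ell_1+\epsilon_z$. Also $x=h\beta+N'$, where $N'=N_0-\ell_1+\epsilon_x$.

The jointly normal variables $N$ and $N'$ are uncorrelated, so $N'$ is independent of $(\beta,Y,z)$. Thus $I(\beta,z,Y')$ implies $I(x,z,Y')$. Conversely, $E[x\mid Y,z]=hP(\beta=1\mid Y,z)$, so $I(x,z,Y)$ would imply $I(\beta,z,Y)$. Lemma 1 completes the proof. ∎

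As an example, take the graph in Figure 2 of [Kang and Tian, 2005]. It has edges $e\to d$, $d\to a$, $d\to b$ and $d\to c$, and bi-directed edges between all pairs from $\{a,b,c\}$. The non-trivial relations in (1) are

$$I(a,d,e),\qquad I(b,d,e),\qquad I(c,d,e).$$

Apply Theorem 2 with $k=3$ and $(e,d,a,b,c)=(x,z,y_1,y_2,y_3)$. All three relations hold. So do six of the seven relations that the ordered local Markov property lists for this graph. The seventh, $I(c,\{a,b,d\},e)$, fails.

## 4 Lower Bounds on the Number of Relations

Theorem 2 shows that the list (1) is insufficient for nearly normal errors. In this section, we show that for suitable graphs every short list is insufficient.

### 4.1 A Family of Graphs

Let $U$ and $W$ be disjoint sets of $r$ vertices each, let $E\subseteq U\times W$, and let $p\ge0$. The graph $G(E,p)$ has the blocks

$$\{z_1\},\quad\{z_2\},\quad U\cup W,\quad\{o_1\},\ \dots,\ \{o_p\},$$

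in this order. Each vertex has a directed edge to every vertex in a later block. Bi-directed edges join all pairs within $U$, all pairs within $W$, and the pairs in $E$. The graph has $n=2r+2+p$ vertices and no mixed directed cycle. Write $Z_0=\{z_1,z_2\}$.

A pair $(A,B)$ of nonempty sets $A\subseteq U$ and $B\subseteq W$ is *free* if no edge joins $A$ to $B$. It is *maximal* if no other free pair contains it in both coordinates. A distribution is a *witness* for $(A,B)$ if, for all nonempty $A'\subseteq U$ and $B'\subseteq W$,

$$I(A',Z_0,B')\text{ fails}\iff A\subseteq A'\text{ and }B\subseteq B'.$$

**Lemma 2** *For every class $\mathcal P$, the number $b(G(E,p),\mathcal P)$ is at most the number of maximal free pairs. It is at least the number of maximal free pairs that have a witness in $\mathcal P$.*

**Proof:** First, a free pair $(A,B)$ is m-separated given $Z_0$. A path from $A$ to $B$ that passes through $z_1$ or $z_2$ has a non-collider there. Any other path has a collider, namely its vertex $o_j$ of largest index or, if it has no such vertex, any interior vertex. This collider is not an ancestor of $Z_0$.

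Now let nonempty sets $X$ and $Y$ be m-separated given $Z$. The only non-adjacent pairs of vertices lie in $U\times W$, so we may assume that $X\subseteq U$ and $Y\subseteq W$. The paths $x\leftarrow z_i\to y$ and $x\to o_j\leftarrow y$ force $Z_0\subseteq Z\subseteq Z_0\cup U\cup W$. Call

$$(A',B')=\big(X\cup(Z\cap U),\ Y\cup(Z\cap W)\big)$$

the *support* of the relation $I(X,Z,Y)$.

The support is free. Otherwise there would be an edge $u\leftrightarrow w$ with $u\in A'$ and $w\in B'$. It would extend to an m-connecting path $x\leftrightarrow u\leftrightarrow w\leftrightarrow y$, where we omit the first edge if $u\in X$ and the last edge if $w\in Y$.

By weak union, $I(X,Z,Y)$ follows from $I(A',Z_0,B')$. By decomposition, the latter follows from the relation for any maximal free pair containing $(A',B')$. This proves the upper bound.

A witness for a maximal free pair $(A,B)$ violates the global Markov property. If the witness is in $\mathcal P$, it must violate some relation in any given basis. It then violates $I(A',Z_0,B')$, where $(A',B')$ is the support of that relation. So $A\subseteq A'$ and $B\subseteq B'$, and maximality gives $(A',B')=(A,B)$. Different pairs therefore require different members of the basis. ∎

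### 4.2 Nearly Normal Errors

We obtain witnesses by using two copies of the construction in Lemma 1 with the same hidden bit.

**Lemma 3** *Let $\delta>0$, and let $A\subseteq U$ and $B\subseteq W$ be nonempty. There is a linear SEM with $\delta$-normal errors, observed variables $Z_0\cup U\cup W$, and $2^{|A|}+2^{|B|}+2$ latent variables, whose observed distribution is a witness for $(A,B)$.*

**Proof:** Take independent families $(g_\omega)$ and $(g'_\omega)$ as in (2), with $k=|A|$ and $k=|B|$ respectively, and with the same $h$. Define the variables of $A$ from the first family, and those of $B$ from the second, by the first formula in (3). With $\ell_0$ as in (5), put

$$z_1=\ell_0+\ell_1+\sum_\omega g_\omega+\epsilon,\qquad z_2=\ell_0-\ell_1+\sum_\omega g'_\omega+\epsilon'.$$

Here $\ell_1$, $\epsilon$, $\epsilon'$ and the remaining variables of $U\cup W$ are independent standard normal variables. We choose $h$ and $\gamma$ so that all errors are $\delta$-normal.

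The variables $N_0+\ell_1+\epsilon$ and $N_0-\ell_1+\epsilon'$ are independent and normal with variance $3$. So $(A,z_1)$ and $(B,z_2)$ are independent given $\beta$, and Lemma 1 applies to each of them.

Let $A''$ be a proper subset of $A$. We have $I(A'',z_1,\beta)$ and $I(A'',\{z_1,\beta\},B\cup\{z_2\})$. Contraction, weak union and decomposition give $I(A'',Z_0,B)$. The same argument applies to proper subsets of $B$. The variables of $U\cup W$ outside $A\cup B$ are independent of everything else. Hence $I(A',Z_0,B')$ holds unless $A\subseteq A'$ and $B\subseteq B'$.

It remains to show that $I(A,Z_0,B)$ fails. Let $f_b$ be the density of $A$ given $z_1$ and $\beta=b$. Let $f'_b$ be the density of $B$ given $z_2$ and $\beta=b$. Put $\pi_b=P(\beta=b\mid z_1,z_2)>0$. Given $Z_0$, the joint density of $(A,B)$ minus the product of its two marginal densities is

$$\sum_b\pi_bf_bf'_b-\Big(\sum_b\pi_bf_b\Big)\Big(\sum_b\pi_bf'_b\Big)=\pi_0\pi_1(f_1-f_0)(f'_1-f'_0).$$

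By Lemma 1, $f_1-f_0$ is nonzero on a set of values of $(A,z_1)$ of positive Lebesgue measure. Likewise, $f'_1-f'_0$ is nonzero on such a set of values of $(B,z_2)$. The observed density is positive everywhere, so the relation fails. ∎

**Theorem 3** *For every $E$ and every $\delta>0$, both $b(G(E,0),\mathcal N_\delta)$ and $b(G(E,0),\mathcal A)$ equal the number of maximal free pairs. In particular, for every even $n\ge6$, there is an $n$-vertex ADMG $G$ with no mixed directed cycle such that*

$$b(G,\mathcal N_\delta)=b(G,\mathcal A)=2^{n/2-1}-2\qquad\text{for all }\delta>0.$$

**Proof:** The first statement follows from Lemmas 2 and 3. For the second, let $E$ be a perfect matching $\{(u_i,w_i):1\le i\le r\}$. The maximal free pairs are $(\{u_i:i\in S\},\{w_i:i\notin S\})$, where $S$ is a nonempty proper subset of $\{1,\dots,r\}$. There are $2^r-2$ of them, and $n=2r+2$. ∎

On these graphs, knowing that the model is linear with nearly normal errors does not save a single relation. The witnesses do use exponentially many latent variables. If we allow none, the number of relations is still superpolynomial.

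**Theorem 4** *For all large $n$, there is an $n$-vertex ADMG $G$ with no mixed directed cycle such that, for every $\delta>0$,*

$$b(G,\mathcal N^0_\delta)\ge n^{(1-o(1))\log_2n}.$$

**Proof:** Put

$$k=\lfloor\log_2n\rfloor-2,\qquad q=\Big\lfloor\frac{n/2-4}{2k}\Big\rfloor,\qquad r=kq,\qquad p=n-2-2r.$$

Then $p\ge n/2+2\ge2^{k+1}+2$. Index both $U$ and $W$ by $\{1,\dots,k\}\times\{1,\dots,q\}$. Let $E$ join $u_{i,a}$ to $w_{i,a'}$ whenever $a\ne a'$, and take $G=G(E,p)$.

For each function $f:\{1,\dots,k\}\to\{1,\dots,q\}$, the sets $A_f=\{u_{i,f(i)}\}_i$ and $B_f=\{w_{i,f(i)}\}_i$ form a free pair. The pair is maximal, because each other vertex of $U$ has a neighbor in $B_f$, and each other vertex of $W$ has a neighbor in $A_f$.

The witness from Lemma 3 has $2^{k+1}+2\le p$ latent variables. Make them observed by assigning them to vertices $o_j$, and let the remaining $o_j$ be independent standard normal variables. This gives a witness in $\mathcal N^0_\delta$. By Lemma 2, a basis has at least $q^k=n^{(1-o(1))\log_2n}$ members. ∎

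### 4.3 Errors with Finitely Many Values

For discrete errors, we obtain an exponential bound with no latent variables.

**Theorem 5** *For every $E$, the number $b(G(E,1),\mathcal F^0)$ equals the number of maximal free pairs. When $E$ is a perfect matching, this number is $2^{(n-3)/2}-2$.*

**Proof:** By Lemma 2, it is enough to find a witness in $\mathcal F^0$ for each pair $(A,B)$. Let $C=A\cup B$, and let $\Omega\subseteq\{0,1\}^C$ consist of the vectors with even sum. Assign distinct numbers $c(\omega)\in\{10,10^2,10^3,\dots\}$ to the members of $\Omega$. Put

$$s_0(\omega)=c(\omega),\qquad s_v(\omega)=c(\omega)+\omega_v\quad(v\in C).$$

Each function $s_i$, for $i\in\{0\}\cup C$, is injective. Moreover, a nonzero difference $s_i(\omega)-s_i(\omega')$ determines both $\omega$ and $\omega'$, as one sees by rounding it to the nearest multiple of $10$.

Choose real numbers $\kappa_i$, for $i\in\{0\}\cup C$, that are linearly independent over the rationals. Let $\omega^*$ and the $\omega^i$ be independent and uniform on $\Omega$. Define

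$$o_1=s_0(\omega^0),\qquad v=-o_1+s_v(\omega^v)\quad(v\in C),$$

$$z_1=\kappa_0o_1+\sum_{v\in C}\kappa_v(v+o_1)-\sum_i\kappa_is_i(\omega^*).$$

Let all other variables be independent fair bits. This is a linear SEM in which the last term of each equation is the error.

We have $z_1=\sum_i\kappa_i\big(s_i(\omega^i)-s_i(\omega^*)\big)$, so $z_1$ determines every difference in this sum. If $z_1\ne0$, some difference is nonzero and determines $\omega^*$. Then all the $\omega^i$, and all variables of $C$, are determined by $z_1$. If $z_1=0$, all the $\omega^i$ equal $\omega^*$, and the vector of variables in $C$ is uniform on $\Omega$.

Thus, given $Z_0$, the variables in any proper subset of $C$ are mutually independent. Given $z_1=0$, which has positive probability, the sum over $A$ has the same parity as the sum over $B$, and this parity is not constant. So the distribution is a witness. ∎

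## 5 Light-Tailed Errors

We now give a condition on the errors under which Theorem 1 remains applicable. Call a random variable $s$ *light* if $E\exp(cs^2)<\infty$ for every $c>0$. Call an error *admissible* if it has a density and is the sum of a light variable and an independent normal variable, either of which may be constant. Admissible errors include:

- all normal errors;
- all bounded errors with a density;
- errors with density proportional to $\exp(-|t|^\alpha)$, where $\alpha>2$;
- finite mixtures of normal distributions with a common variance.

**Theorem 6** *Consider a linear SEM with admissible errors, arbitrary coefficients, and any number of latent variables. There is a linear SEM with the same coefficients and normal errors whose observed variables satisfy exactly the same conditional independence relations. Consequently, the observed distribution satisfies composition, and over the class of all such distributions, (1) is a basis for every ADMG with no mixed directed cycle.*

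No faithfulness or genericity is assumed. The proof associates a graph $\Gamma$ with each elementary relation and shows that the relation holds exactly when two given nodes of $\Gamma$ are disconnected. To prove dependence, we remove most of the errors by exponential tilting, a standard way to reach the boundary of an exponential family [Barndorff-Nielsen, 1978]. We then apply a monotone likelihood ratio argument [Karlin, 1968] to the errors that remain.

### 5.1 A Criterion for an Elementary Relation

Fix observed variables $x$ and $y$ and a set $Z$ of other observed variables. Up to a translation, the vector $v=(x,y,Z)\in\mathbb R^d$ has the form

$$v=\xi+\sum_{j\in J}s_ja_j.\tag{6}$$

Here the $s_j$ are the non-constant light parts of the errors, the $a_j$ are fixed vectors, and $\xi$ is a centered normal vector that collects the normal parts. These terms are independent. Let $H$ be the subspace that supports $\xi$. The $a_j$ and $H$ together span $\mathbb R^d$. If $a_j\notin H$, then the $j$th error has no normal part, so $s_j$ has a density.

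Adding independent standard normal variables to $x$ and to $y$ does not affect the truth of $I(x,Z,y)$, because it multiplies the conditional characteristic functions by factors that never vanish. We may therefore assume that the coordinate vectors $e_x$ and $e_y$ lie in $H$. Give $H$ the inner product $\langle\cdot,\cdot\rangle$ for which $\xi$ is standard normal.

Write a bar for images in $\mathbb R^d/H$. Partition $J$ into the connected components $J_l$ of the matroid represented by the vectors $\bar a_j$. We use two standard facts [Oxley, 2011, Chapter 4]:

- the spans of different components are linearly independent;
- any two elements of a connected matroid lie in a common circuit.

Define

$$\Lambda_l=\Big\{\mu\in\mathbb R^{J_l}:\sum_j\mu_j\bar a_j=0\Big\},\qquad H_l=\Big\{\sum_j\mu_ja_j:\mu\in\Lambda_l\Big\}\subseteq H.$$

A *circuit vector* is a nonzero member of $\Lambda_l$ with minimal support.

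Let $\Gamma$ be the undirected graph with one node for each of the subspaces $\mathbb Re_x$, $\mathbb Re_y$ and $H_l$. Two nodes are adjacent if their subspaces are not orthogonal. This graph does not depend on the laws of the $s_j$.

We next compute the conditional law of $v$ given $\bar v$, which is a function of $Z$. Put $U_l=\sum_{j\in J_l}s_ja_j$. By the first fact above, $\bar v$ determines each $\bar U_l$. So the $U_l$ are conditionally independent given $\bar v$, and each lies in a fixed coset of $H_l$. We can therefore write

$$v=v_0+T+\xi,\qquad T=\sum_lT_l,$$

where $v_0$ is a function of $\bar v$ and the $T_l\in H_l$ are conditionally independent. For $w\in H$, the conditional density of $v$ at $v_0+w$ is proportional to $e^{-|w|^2/2}L(w)$, where

$$L(w)=E\big[\exp(\langle w,T\rangle-|T|^2/2)\mid\bar v\big].$$

The function $L$ is positive and smooth. Hence $I(x,Z,y)$ holds if and only if, for almost every value of $\bar v$,

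$$\partial_{e_x}\partial_{e_y}\log L(w)=\langle e_x,e_y\rangle\qquad\text{for all }w\in H.\tag{7}$$

**Lemma 4** *If no path in $\Gamma$ joins $\mathbb Re_x$ to $\mathbb Re_y$, then $I(x,Z,y)$ holds, whatever the laws of the $s_j$.*

**Proof:** Let $T'$ be the sum of those $T_l$ for which $H_l$ is connected to $\mathbb Re_x$, and let $T''=T-T'$. These two vectors are orthogonal and conditionally independent. So $L$ is a product of two factors, one from each. The factor from $T'$ is constant in the direction $e_y$, and the factor from $T''$ is constant in the direction $e_x$. Both sides of (7) are therefore zero. ∎

### 5.2 Reduction to a Chain

For a subspace $S\subseteq\mathbb R^d$, let

$$v^S=\xi+\sum_{j:\,a_j\in S}s_ja_j.$$

The next lemma is the only step that uses the tail condition.

**Lemma 5** *Suppose that the $s_j$ are light and that $v^S$ has a density. If $v$ satisfies $I(x,Z,y)$, then so does $v^S$.*

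**Proof:** Choose a linear functional $\theta$ that vanishes on $S$ and has $\theta_j\equiv\theta(a_j)\ne0$ for every $a_j\notin S$. For $u>0$, reweight the probability measure by $\exp(u\theta(v))$. This weight is a product of a function of $x$, a function of $y$ and a function of $Z$, so $I(x,Z,y)$ is preserved.

The terms in (6) remain independent. The vector $\xi$ is translated, and the $s_j$ with $a_j\in S$ keep their laws. Each other $s_j$ now has variance $\psi_j''(u\theta_j)$, where $\psi_j(t)=\log Ee^{ts_j}$.

For every $c>0$, we have $ts_j\le cs_j^2+t^2/(4c)$. Since $s_j$ is light, it follows that $\psi_j(t)=o(t^2)$ as $|t|\to\infty$. Convexity then gives $\psi_j'(t)=o(|t|)$, and so

$$\int_0^R\sum_{j:\,a_j\notin S}\psi_j''(u\theta_j)\,du=o(R).$$

Thus there is a sequence of values of $u$ along which all these variances tend to zero.

After translation, the corresponding reweighted laws are those of $v^S+D_i$, where $D_i$ is independent of $v^S$ and tends to $0$ in probability. Translation is continuous in $L^1$, so their densities converge in $L^1$ to the density of $v^S$. The same holds for the marginal densities. Along a subsequence, all of them converge almost everywhere. The identity $p(x,y,Z)p(Z)=p(x,Z)p(y,Z)$ therefore passes to the limit. ∎

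To choose $S$, we need a fact about circuits.

**Lemma 6** *If $\alpha$ and $\alpha'$ are nonzero linear functionals on $\Lambda_l$, then some circuit vector $\mu\in\Lambda_l$ has $\alpha(\mu)\ne0$ and $\alpha'(\mu)\ne0$.*

**Proof:** Let $\Lambda'=\{(\mu,\alpha(\mu),\alpha'(\mu)):\mu\in\Lambda_l\}$. The minimal supports of its nonzero vectors are the circuits of a matroid on $J_l$ together with two new elements.

This matroid is connected. Otherwise $\Lambda'$ would be a direct sum of subspaces supported on two complementary nonempty sets of coordinates. Since $J_l$ is connected, it would lie within one of these sets. The subspace supported on the other set would have $\mu=0$, and so would be zero. This would force $\alpha=0$ or $\alpha'=0$.

Hence some vector $(\mu,\alpha(\mu),\alpha'(\mu))$ of minimal support is nonzero in both new coordinates. A nonzero member of $\Lambda_l$ with support strictly inside that of $\mu$ would give a member of $\Lambda'$ with strictly smaller support. So $\mu$ is a circuit vector. ∎

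**Lemma 7** *Suppose that a path in $\Gamma$ joins $\mathbb Re_x$ to $\mathbb Re_y$. Then there is a subspace $S$ such that $v^S$ has a density and violates $I(x,Z,y)$. This holds for all non-constant laws of the $s_j$, provided that $s_j$ has a density whenever $a_j\notin H$.*

**Proof:** Number the components so that $\mathbb Re_x,H_1,\dots,H_t,\mathbb Re_y$ is a shortest path, where $t\ge0$. Put $c_0=e_x$ and $c_{t+1}=e_y$.

1. *Choice of a chain.* For $i=1,\dots,t$ in turn, we choose a circuit vector $\mu^i\in\Lambda_i$ such that $c_i=\sum_j\mu^i_ja_j$ is orthogonal neither to $c_{i-1}$ nor to the next subspace on the path. Lemma 6 allows this, when applied to the inner products with $c_{i-1}$ and with a suitable vector in the next subspace. Consecutive members of $c_0,\dots,c_{t+1}$ then have nonzero inner product. All other pairs are orthogonal, because the path is shortest.

   Consider a combination of $c_1,\dots,c_t$ whose first and last nonzero coefficients have indices $i$ and $i'$. It has nonzero inner product with $c_{i-1}$ and with $c_{i'+1}$. In particular, $c_1,\dots,c_t$ are linearly independent. Let $C$ be their span.

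   For every component $l$, the space $H_l\cap C$ is either zero or one of the lines $\mathbb Rc_i$. To see this, let $i$ and $i'$ be the least and greatest indices that occur in the expansions of its vectors. The node $H_l$ is equal or adjacent to each of the nodes in positions $i-1$ and $i'+1$ on the path. These two nodes are at distance $i'-i+2$, so $i=i'$.

2. *Choice of $S$.* Remove one index from the support of each $\mu^i$. The remaining indices in these supports have linearly independent images $\bar a_j$. Extend them to a set $J_0\subseteq J$ whose images form a basis of $\mathbb R^d/H$. Put

   $$S=\mathrm{span}\{a_j:j\in J_0\}\oplus C.$$

   Then $S\cap H=C$, and $S$ contains $a_j$ for every $j$ in the support of any $\mu^i$. The $s_j$ with $j\in J_0$ have densities, and $\xi$ has a density on $H$. So $v^S$ has a density.

3. *The conditional law.* Repeat the derivation of (7) for $v^S$, restricting each $J_l$ to the indices with $a_j\in S$. Now $T_l$ lies in $H_l\cap S=H_l\cap C$. By Step 1,

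   $$T=\sum_{i=1}^t\tau_ic_i,$$

   where the scalars $\tau_i$ are conditionally independent given $\bar v^S$.

   Each $\tau_i$ is non-constant for almost every value of $\bar v^S$. Indeed, condition further on all $s_j$ outside the support of $\mu^i$. The variables in the support are then confined to a line with direction $\mu^i$, and moving along this line changes $T$ by a multiple of $c_i$. If the support is a single index $j$, then $a_j\in H$, and $s_j$ is non-constant and independent of the conditioning variables. Otherwise no $a_j$ in the support lies in $H$. These variables then have a joint density, and almost surely have a conditional density on the line.

4. *Dependence.* Suppose that (7) holds for $v^S$, and fix a typical value of $\bar v^S$. If $t=0$, then $L=1$ and $\langle e_x,e_y\rangle\ne0$, which contradicts (7).

   Let $t\ge1$. Then $\langle e_x,e_y\rangle=0$. Also, $\langle e_x,T\rangle$ and $\langle e_y,T\rangle$ are nonzero multiples of $\tau_1$ and $\tau_t$ respectively. Let $\nu$ be the conditional law of $(\tau_1,\dots,\tau_t)$ reweighted by $e^{-|T|^2/2}$. By (7), the joint Laplace transform of $\tau_1$ and $\tau_t$ under $\nu$ factorizes. So they are independent under $\nu$. This is impossible if $t=1$, since $\tau_1$ is non-constant.

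   If $t\ge2$, then $\nu$ is a product measure multiplied by

   $$\prod_{i<t}\exp\big(-\langle c_i,c_{i+1}\rangle\tau_i\tau_{i+1}\big).$$

   It is therefore the law of a Markov chain. The transition from $\tau_i=u$ is proportional to

   $$\exp\big(-\langle c_i,c_{i+1}\rangle u\tau\big)\,m_{i+1}(d\tau),$$

   where $m_{i+1}$ does not depend on $u$ and is not concentrated at a point. The normalizing constant is finite for every $u$, because $|T|^2$ is a positive definite form in the $\tau_i$.

   The likelihood ratio of two such transitions is strictly monotone in $\tau$. Hence, if $f$ is bounded and strictly monotone, so is the function $u\mapsto E_\nu[f(\tau_{i+1})\mid\tau_i=u]$. By iteration, $E_\nu[\arctan\tau_t\mid\tau_1]$ is a strictly monotone function of the non-constant variable $\tau_1$. This contradicts independence. ∎

**Proof of Theorem 6:** By Lemmas 4, 5 and 7, the relation $I(x,Z,y)$ holds in the given model exactly when $\mathbb Re_x$ and $\mathbb Re_y$ are disconnected in $\Gamma$.

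Now replace each $s_j$ by a normal variable with variance $\sigma_j^2>0$, and keep the normal parts of the errors. In the disconnected case, the relation still holds, by Lemma 4.

In the connected case, consider the minor of the covariance matrix with rows $(x,Z)$ and columns $(y,Z)$. It is a polynomial in the $\sigma_j^2$, and it is unaffected by the noise that we added to $x$ and $y$. For a nonsingular normal vector, it vanishes exactly when $I(x,Z,y)$ holds. By Lemma 7, it is nonzero when $\sigma_j^2=1$ for $a_j\in S$ and $\sigma_j^2=0$ otherwise. So it is not the zero polynomial.

There are finitely many triples $(x,Z,y)$, so one choice of positive variances makes all these polynomials nonzero. For this choice, the two models have the same elementary relations, and therefore the same relations. Normal distributions satisfy composition, and Theorem 1 applies. ∎

## 6 Applications in Testing Linear SEMs

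Suppose that a path diagram with no mixed directed cycle is to be checked by general tests of conditional independence, and that the data come from some linear SEM. If the errors are admissible, Theorem 6 shows that the relations (1) are enough. For example, this holds when some errors are uniform and the rest are normal.

Neither hypothesis on the errors can simply be removed. The errors in Theorems 2 to 4 have densities and satisfy $E\exp(c\epsilon^2)<\infty$ for every $c<1/2$. Rescaling all variables gives the same examples for any one prescribed value of $c$. The errors in Theorem 5 are bounded but have no density.

Our lower bounds concern conditional independence itself. Implications among zero partial correlations depend only on the covariance matrix, so the reduction of partial correlation tests in [Kang and Tian, 2005] remains valid for any errors with finite variance. Those tests, however, cannot detect our examples. In Lemma 3, the $g_\omega$ within a family have equal variances, and $\sum_\omega\omega_i=\sum_\omega\omega_i\omega_j=0$ for $i\ne j$. So each variable of $U\cup W$ is uncorrelated with every other observed variable. For a free pair $(A,B)$, every partial correlation that $G(E,0)$ requires to vanish then does vanish, although the global Markov property fails.

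As an example, take the graph of Theorem 3 with $r=20$, which has $42$ vertices. With admissible errors, the $20$ relations

$$I(u_i,\ Z_0,\ W\setminus\{w_i\}),\qquad i=1,\dots,20,$$

imply the global Markov property, by composition and decomposition. With $\delta$-normal errors and latent variables, every basis has at least $2^{20}-2=1{,}048{,}574$ relations, however small $\delta$ is.

These are statements about exact independence. The examples use specially chosen coefficients and frequencies, and we make no claim that the remaining dependence is large.

## 7 Conclusion

For ADMGs with no mixed directed cycle, the linear-size local Markov property extends from normal linear SEMs to all linear SEMs with admissible errors. It does not extend to any $\delta$-normal neighborhood of the normal distribution. There, the shortest basis can be exponential when latent variables are unrestricted, and superpolynomial when there are none.

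Two questions remain open. We do not know whether nearly normal errors can force an exponential basis without latent variables. Our results also do not decide whether composition always holds for particular families with heavier tails, such as Laplace or Student errors.
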